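# Stalling of Leapfrog for Optimal Control with Abnormal Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The leapfrog algorithm cannot improve a trajectory that is optimal on all the overlapping subintervals it uses. Kaya and Noakes showed that such a trajectory satisfies the Maximum Principle if each subproblem has a unique optimal control and a unique normalized costate. We ask where the algorithm can stop when the condition on costates is dropped, for shortest-path problems of real-analytic driftless systems. The Maximum Principle still holds if there is at most one more state than there are controls, and in Carnot groups of step at most three. Both bounds are sharp.

Our main result concerns free Carnot groups of rank $m$ and step $s$, with $m\ge2,\ s\ge7$, or $m\ge3,\ s\ge5$, or $m\ge10,\ s\ge4$. Between any two points there are trajectories that violate the Maximum Principle and that leapfrog, with enough subdivisions, leaves unchanged. They are dense among all feasible trajectories, and their costs take every value above the optimal one. We also give a polynomial system with four states and two controls for which leapfrog stalls with any number $q\ge3$ of equal subdivisions.

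**Key words:** Optimal control, leapfrog algorithm, Maximum Principle, abnormal extremals, geodesics, Carnot groups, splines.

## 1 Introduction

A candidate solution of an optimal control problem can be tested in two ways. One can look for a costate satisfying the Pontryagin Maximum Principle (PMP), or one can check that no short piece of the trajectory can be improved. Shooting methods are built on the first test. The leapfrog algorithm of Noakes [11], extended to optimal control by Kaya and Noakes [7], is built on the second.

The two tests are linked in [7, Lemma 5.4] by *leapfrog splicing*. If each subproblem has a unique normalized costate [7, Assumption 3], then the costates of consecutive subproblems agree on their overlap and join into a costate for the whole trajectory. The later analyses [14, 15, 17] concern Riemannian manifolds, where uniqueness is automatic. With fewer controls than states it can fail, and a user can hardly verify it beforehand, since the algorithm generates its own subproblems. We therefore ask: *without this assumption, at which trajectories can leapfrog stop?*

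We study the question for sub-Riemannian problems, where trajectories that are optimal on short intervals are called geodesics. The closest earlier work concerns their branching. Mietton and Rizzi [10] showed that non-unique costates allow normal geodesics to branch in smooth, non-analytic structures. Rizzi, Sigalotti and Tedesco [12, Section 5] point out, also for smooth structures, that a geodesic obtained by branching from a subarc need not be normal or regular abnormal as a whole. For analytic structures, Chitour et al. [4] found non-smooth minimizers, and Rossi, Schiavoni Piazza and Socionovo [13] found branching ones, also in Carnot groups. Less regular examples appear in [3, 18, 19]. These analytic examples are minimizers, and so satisfy the PMP.

We call a trajectory *stalled* if each of its short pieces is the unique optimal trajectory between its ends, and yet the whole has no costate, normal or abnormal. Our results, for analytic driftless systems with length as cost, are as follows.

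- Splicing needs no assumption on costates if the number of states exceeds the number of controls by at most one, or if the system is a Carnot group of step at most three (Theorem 3.1).
- In the free Carnot groups listed in the abstract, stalled trajectories are dense among the feasible trajectories joining any two given points. Their costs fill the half-line above the optimal cost (Theorem 5.1). By contrast, in step two a generic pair of points is joined by finitely many geodesics [2].
- In free groups of step at least seven, a non-critical $C^2$ trajectory whose horizontal projection has nonvanishing curvature lies within $O(1/q)$ of a trajectory at which leapfrog stalls with $q$ subdivisions (Theorem 5.2).
- Stalling already occurs for a polynomial system with four states and two controls, for every $q\ge3$ (Theorem 6.1).

To our knowledge, neither the density nor the existence of geodesics without a costate in an analytic structure was known. The theorems of [7] are not contradicted, since their assumptions exclude our subproblems. We do not claim that stalled trajectories attract an open set of initial guesses.

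The stalled trajectories are generic splines. To prove that they are optimal across their knots, we use integrals of squared polynomials as constraints, as in [4, 13], an estimate going back to Liu and Sussmann [9], and a length comparison of calibration type (compare [3]). The planar case of Lemma 4.4 is close to the examples in [19], and we make no claim of priority for it.

Section 2 states the problem and defines stalling. Section 3 treats the cases in which splicing holds. Section 4 proves optimality across a knot, and Section 5 deduces the density theorems. Section 6 gives the example with four states.

## 2 Preliminaries

Let $X_1,\ldots,X_m$ be real-analytic vector fields on $\mathbb R^n$, linearly independent at each point, which together with their iterated brackets span $\mathbb R^n$ everywhere. We consider

$$
\mathrm P:\begin{cases}\text{minimize}&\displaystyle\int_0^{t_f}\tfrac12\big(1+|u(t)|^2\big)\,dt\\[4pt]
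\text{subject to}&\dot x=\sum_{j=1}^m u_jX_j(x),\quad x(0)=x_0,\quad x(t_f)=x_f,\end{cases}
$$

where $t_f$ is free and $u$ is square integrable. The cost is at least the length $\int|u|\,dt$, with equality exactly when $|u|=1$ almost everywhere. So the optimal trajectories are the shortest ones, run at unit speed, and the least cost $\tau(x_0,x_f)$ is the sub-Riemannian distance.

A unit-speed trajectory is *critical* if there are a constant $\psi_0\ge0$ and a curve $\psi$, not both zero, such that

$$\dot\psi=-\sum_j u_j\,DX_j(x)^T\psi, \tag{1}$$

$$\langle\psi,X_j(x)\rangle+\psi_0u_j=0,\qquad j=1,\ldots,m. \tag{2}$$

These are the conditions of the PMP for (P), and optimal trajectories satisfy them. The costate is *normal* if $\psi_0>0$ and *abnormal* if $\psi_0=0$. In the normal case $(x,\psi)$ solves an analytic differential equation, so $u$ is analytic.

For a control $u$ on $[0,1]$, not necessarily of unit speed, write

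$$E(u)=x(1),\qquad L(u)=\int_0^1|u|\,dt,\qquad \Phi=(E,L).$$

**Lemma 2.1** *Let $u$ be continuous and nowhere zero. Its trajectory, run at unit speed, is critical if and only if $d\Phi(u)$ is not onto $\mathbb R^{n+1}$. It has an abnormal costate if and only if $dE(u)$ is not onto.*

*Proof.* For any solution $\psi$ of (1), any constant $\psi_0$ and any continuous variation $\varphi$,

$$\langle\psi(1),dE(u)\varphi\rangle+\psi_0\,dL(u)\varphi=\int_0^1\sum_j\varphi_j\Big(\langle\psi,X_j(x)\rangle+\psi_0\frac{u_j}{|u|}\Big)dt .$$

Equation (1) is invariant under changes of time, so both statements follow. □

Leapfrog acts on junctions $z_0=x_0,z_1,\ldots,z_q=x_f$. For $i=1,\ldots,q-1$ in turn, it replaces $z_i$ by the point at half cost on an optimal trajectory from $z_{i-1}$ to $z_{i+1}$. As in the convergence analysis of [7], we keep $q$ constant. Adapting a term from there, we call a trajectory *extreme* if, for some partition $0=t_0<\cdots<t_q=t_f$, it is optimal on each *window* $[t_{i-1},t_{i+1}]$.

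A unit-speed trajectory is *$\delta$-stalled* if

- **(S1)** on every interval of length at most $\delta$, it is the only optimal trajectory between its ends;
- **(S2)** it is not critical.

It is *stalled* if it is $\delta$-stalled for some $\delta>0$.

**Lemma 2.2** *Start leapfrog with junctions on a $\delta$-stalled trajectory, at consecutive times at most $\delta/2$ apart. Then every iteration returns the same trajectory. For $q\ge2t_f/\delta$, the equally spaced junctions form a fixed point.*

*Proof.* By (S1), an update only replaces $t_i$ by $(t_{i-1}+t_{i+1})/2$. The gaps remain at most $\delta/2$. □

The system is a *Carnot group* of rank $m$ and step $s$ if $\mathbb R^n$ is a Lie group, the $X_j$ are left-invariant, and the Lie algebra is $V_1\oplus\cdots\oplus V_s$, where $V_1=\operatorname{span}\{X_j\}$, $[V_1,V_i]=V_{i+1}$ and $V_{s+1}=0$. We call $\omega(t)=\omega(0)+\int_0^tu$ the *base curve* of a trajectory.

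In the *free* Carnot group $G(m,s)$, the end point records exactly the iterated integrals of $u$ of order at most $s$ [5, Chapter 7]. In exponential coordinates, $E$ is a continuous polynomial map on $L^2$. Products of iterated integrals are sums of iterated integrals, which gives the following fact.

**(F)** If two trajectories in $G(m,s)$ have the same ends, and their base curves start at the same point, then every 1-form on $\mathbb R^m$ with polynomial coefficients of degree less than $s$ has the same integral along both base curves.

## 3 Splicing without Unique Costates

**Lemma 3.1** *Suppose that (1)–(2) hold on an interval $I$, and that $u$ is analytic on an interval $I'$ overlapping $I$ in a set of positive length. Then the costate extends to $I\cup I'$ with the same $\psi_0$.*

*Proof.* Extend $\psi$ by the linear equation (1). The left side of (2) is analytic on $I'$ and vanishes on the overlap. □

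The next lemma is known [8, 16]. We include its short proof.

**Lemma 3.2** *In a Carnot group of step at most three, optimal controls are analytic.*

*Proof.* We use induction on the rank, the case of rank one being clear. Suppose that an optimal trajectory has no normal costate. By the Goh condition [1, Chapter 12], it then has a nonzero abnormal costate that annihilates $V_1\oplus V_2$.

For a left-invariant field $Y$, put $h_Y=\langle\psi,Y(x)\rangle$. Then $\dot h_Y=h_{[U,Y]}$, where $U=\sum u_jX_j$. On $V_3$ these functions are constant and define a nonzero linear form $\mu$. Taking $Y\in V_2$ shows that $U(t)$ lies almost everywhere in

$$W=\{X\in V_1:\mu([X,V_2])=0\}.$$

This subspace is proper, because $[V_1,V_2]=V_3$. After a left translation, the trajectory lies in the Carnot group generated by $W$ and is optimal there. The induction hypothesis applies. □

**Theorem 3.1** *An extreme trajectory is critical in each of the following cases.*

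*(a) Its control is analytic on each window, for example because each window has a normal costate.*

*(b) $n-m\le1$.*

*(c) The system is a Carnot group of step at most three.*

*Proof.* For (a), extend a costate of the first window repeatedly by Lemma 3.1. Case (c) then follows from Lemma 3.2.

In case (b), if no window has an abnormal costate, then (a) applies. Otherwise $n=m+1$, and we extend an abnormal costate from one window to its neighbours. If the neighbour has a normal costate, use Lemma 3.1. If not, it has an abnormal one. At a common time the two abnormal costates annihilate the same hyperplane, so they are proportional solutions of (1). Continuing in both directions covers $[0,t_f]$. □

## 4 Optimality across a Knot

### 4.1 Model curves and their constraints

Write $r_+=\max\{r,0\}$. We consider four types of curve $\gamma(r)$ in $\mathbb R^m$, each given in some system of affine coordinates. Lengths are always measured in the original Euclidean norm. Coordinates not listed below are called $y_j$ and vanish on $\gamma$.

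| Type | Coordinates of $\gamma(r)$ | Step $s_0$ | $k$ |
|---|---|---|---|
| A | $\xi_1=r,\ \ v=r_+^2$ | 7 | 2 |
| B | $\xi_1=r,\ \ \xi_2=r^2,\ \ v=r_+^2$ | 5 | 2 |
| C | $\xi_i=r^i\ (1\le i\le6),\ \ v_i=r_+^i\ (3\le i\le6)$ | 4 | 3 |
| D | $\xi_i=r^i\ (1\le i\le p)$, where $p\in\{1,2,6\}$ | 4 | 2 |

In type C we put $v=v_3$. Types A–C describe knots, and type D describes the points between knots.

To each type we attach finitely many pairs $(P,\lambda)$. Here $P$ is a polynomial vanishing on $\gamma$, and $\lambda$ is an affine function with $d\lambda(\gamma'(0))=1$. Every list contains the pairs $(y_j,\xi_1)$. The other pairs are as follows.

- **Type A:** $\big(v(v-\xi_1^2),\,\xi_1\big)$.
- **Type B:** $(\xi_2-\xi_1^2,\,\xi_1)$ and $\big(v(v-\xi_2),\,\xi_1\big)$.
- **Type C:** $(\sigma_\alpha-\lambda_\alpha^2,\,\lambda_\alpha)$ for $\alpha\in\{0,1,2\}^3$, where

$$\begin{aligned}\lambda_\alpha&=\xi_1+\alpha_1\xi_2+\alpha_2\xi_3+\alpha_3v_3,\\
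\sigma_\alpha&=\xi_2+2\alpha_1\xi_3+(\alpha_1^2+2\alpha_2)\xi_4+2\alpha_1\alpha_2\xi_5+\alpha_2^2\xi_6\\&\qquad+2\alpha_3v_4+2\alpha_1\alpha_3v_5+(2\alpha_2\alpha_3+\alpha_3^2)v_6 .\end{aligned}$$

- **Type D:** the pairs of type C with $\alpha_3=0$ if $p=6$, the pair with $\alpha=0$ if $p=2$, and none if $p=1$.

Up to an exact form, each $P^2d\lambda$ has coefficients of degree less than $s_0$. For types C and D this follows from

$$(\sigma-\lambda^2)^2d\lambda=(\sigma^2-2\sigma\lambda^2)\,d\lambda+d(\lambda^5/5). \tag{3}$$

This cancellation is what allows step four, the step of the strictly abnormal minimizers of Golé and Karidi [6].

Let $-\varepsilon\le a<b\le\varepsilon$. A *competitor* for $\gamma|_{[a,b]}$ is a Lipschitz unit-speed curve $\omega:[0,\ell]\to\mathbb R^m$ from $\gamma(a)$ to $\gamma(b)$, no longer than $\gamma|_{[a,b]}$, such that

$$\int_\omega P^2\,d\lambda=0\quad\text{for every listed pair}. \tag{4}$$

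In type C we also require

$$\int_0^\ell\omega\,d(\xi_1\circ\omega)=\int_a^b\gamma(r)\,dr. \tag{5}$$

### 4.2 Estimates for a competitor

Let $\Lambda$ bound the norms of the linear part of the coordinate system and of its inverse. Positive constants $c,C$ depend only on $m$ and $\Lambda$, and $\varepsilon$ is small in terms of these. Fix a competitor. Put $T=\gamma'/|\gamma'|$ and

$$r=\xi_1(\omega),\qquad e=\omega-\gamma(r),\qquad w=\dot\omega-T(r),\qquad\beta=\int_0^\ell|w|^2dt .$$

The quantities $\ell$, $\beta$, $|r|$ and $|\omega-\gamma(0)|$ are at most $C\varepsilon\le1$. Since $T=\gamma'\,d\xi_1(T)$, we have $\dot e=w-\gamma'(r)\,d\xi_1(w)$. Thus

$$|\dot e|\le C|w|,\qquad e(0)=e(\ell)=0. \tag{6}$$

For $\lambda=\xi_1$, and for every listed $\lambda$,

$$\tfrac{d}{dt}\lambda(\omega)=d\lambda(T(r))+d\lambda(w)\ge c-C|w|^2, \tag{7}$$

because $d\lambda(T(r))\ge2c$ and $|d\lambda(w)|\le c+C|w|^2$. In particular $r$ is almost increasing:

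$$r(t_2)-r(t_1)\ge c\,(t_2-t_1)-C\beta\qquad(t_1\le t_2). \tag{8}$$

**Lemma 4.1** $\displaystyle\ \beta\le C\int_0^\ell|r|^{k-2}|e|\,dt$.

*Proof.* We have $|w|^2/2=1-\langle T(r),\dot\omega\rangle$ and $\dot\omega=\gamma'(r)\dot r+\dot e$. The function $T$ is Lipschitz and piecewise $C^1$, so integration by parts gives

$$\frac\beta2=\ell-\int_a^b|\gamma'|\,dr+\int_0^\ell\langle T'(r),e\rangle\,\dot r\,dt\le\int_0^\ell\langle T'(r),e\rangle\,\dot r\,dt .$$

This proves the lemma when $k=2$. In type C, condition (5) says that $\int e\,\dot r\,dt=0$. We may therefore replace $T'(r)$ by $T'(r)-T'(0)$, which is $O(|r|)$. □

Let $R=\sum|P(\omega)|$, summed over the listed pairs. In types A–C put

$$\zeta=v(\omega)-r_+^k,\qquad Q=v(\omega)\big(v(\omega)-r^k\big),$$

and in type D put $\zeta=Q=0$. Considering the two signs of $r$ separately gives

$$|Q|\ge|\zeta|\,\big||\zeta|-|r|^k\big|. \tag{9}$$

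Set $\eta=\varepsilon^{1/3}$ if $k=2$, and $\eta=1$ if $k=3$.

**Lemma 4.2** *We have*

$$\int_0^\ell R^2dt\le C\beta^3,\qquad|e|\le C(|\zeta|+R),\qquad\int_0^\ell Q^2dt\le C\eta^6\beta^3 .$$

*Proof.* For a listed pair, let $M=\max|P(\omega)|$ and $K=\max|\nabla P(\omega)|$. Suppose $M>0$. The function $P(\omega)$ is $K$-Lipschitz and vanishes at $t=0$. Together with (4) and (7), this gives

$$\frac{M^3}{3K}\le\int_0^\ell P(\omega)^2dt\le CM^2\beta .$$

Hence $M\le CK\beta$ and

$$\int_0^\ell P(\omega)^2dt\le CK^2\beta^3, \tag{10}$$

which is also true if $M=0$. This proves the first assertion.

In types A and B, and in type D with $p\le2$, each coordinate of $e$ is $0$, $\zeta$ or one of the $P(\omega)$. This gives the second assertion in these cases. The polynomials $v(v-\xi_1^2)$ and $v(v-\xi_2)$ have $K\le C\varepsilon$. So (10) gives the third assertion in type A. In type B it follows from

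$$v(v-\xi_1^2)=v(v-\xi_2)+v(\xi_2-\xi_1^2),\qquad|v(\omega)|\le C\varepsilon .$$

In type C, the expression $\sigma_\alpha-\lambda_\alpha^2$ is quadratic in $\alpha$. Its coefficients are therefore linear combinations of its values on $\{0,1,2\}^3$. So the following are all $O(R)$ along $\omega$:

$$\xi_2-\xi_1^2,\quad\xi_3-\xi_1\xi_2,\quad\xi_4-\xi_1\xi_3,\quad\xi_5-\xi_2\xi_3,\quad\xi_6-\xi_3^2,$$

$$v_4-\xi_1v_3,\quad v_5-\xi_2v_3,\quad v_6-\xi_3v_3,\quad v_6-v_3^2 .$$

The first row gives $\xi_i-r^i=O(R)$. The second gives $v_i-r_+^i=r^{i-3}\zeta+O(R)$ and

$$Q=(v_6-\xi_3v_3)-(v_6-v_3^2)+v_3(\xi_3-r^3)=O(R).$$

Both remaining assertions follow. Type D with $p=6$ uses the first row alone. □

The function $Q$ also vanishes on the branches that $\gamma$ does not follow. The next lemma limits how far a competitor can travel along them.

**Lemma 4.3** *There is a constant $C_1$ such that $\max|\zeta|\le C_1\eta\beta^{2/3}$.*

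*Proof.* Let $Z=\max|\zeta|=|\zeta(t_*)|$, and suppose that $r(t_*)\ge0$. For $t_*\le t_1\le t_2$, inequality (8) gives $r(t_1)\ge-C\beta$ and $r(t_2)\ge r(t_1)-C\beta$. Hence

$$|r(t_2)|^k\ge|r(t_1)|^k-C_0\beta \tag{11}$$

for a constant $C_0$. If $r(t_*)<0$, then (11) holds for $t_2\le t_1\le t_*$, and the argument below is run backwards in time.

If $Z\le16C_0\beta$ we are done, because $\beta^{1/3}\le C\eta$. So assume $Z>16C_0\beta$. Since $\zeta(\ell)=0$, there is an interval $I_1$ starting at $t_*$ on which $|\zeta|$ passes from $Z$ to $3Z/4$ and stays between these values. There is a later interval $I_2$ on which it passes in the same way from $Z/2$ to $Z/4$.

By (11), either $|r|^k\le5Z/8$ throughout $I_1$, or $|r|^k\ge9Z/16$ throughout $I_2$. By (9), we then have $|Q|\ge Z^2/64$ throughout one of these intervals, say $I$. Since $\zeta$ is a coordinate of $e$, (6) and the Cauchy–Schwarz inequality give $(Z/4)^2\le C|I|\beta$. Therefore

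$$cZ^6\le\beta\int_0^\ell Q^2dt\le C\eta^6\beta^4 .\qquad\square$$

### 4.3 Uniqueness of short arcs

**Lemma 4.4** *There is $\varepsilon=\varepsilon(m,\Lambda)>0$ such that, for $-\varepsilon\le a<b\le\varepsilon$, the only competitor for $\gamma|_{[a,b]}$ is that arc itself, run at unit speed.*

*Proof.* Suppose $\beta>0$, and define $\rho$ by $\rho^k=2C_1\eta\beta^{2/3}$. Then $\rho\ge c\beta$. By (8), for every $\rho'\ge\rho$ the set $\{t:|r(t)|\le\rho'\}$ has measure at most $C\rho'$. Summing over dyadic ranges gives

$$\int_{|r|>\rho}r^{-4}dt\le C\rho^{-3}.$$

By Lemma 4.3, $|\zeta|\le\rho^k/2$. Where $|r|>\rho$, inequality (9) therefore gives $|r|^{k-2}|\zeta|\le2|Q|/r^2$. Splitting the integral at $|r|=\rho$, and using Cauchy–Schwarz and Lemma 4.2, we obtain

$$\int_0^\ell|r|^{k-2}|\zeta|\,dt\le C\rho^{2k-1}+C\eta^3\beta^{3/2}\rho^{-3/2}.$$

For $k=2$ the right side is at most $C(\eta^{3/2}+\eta^{9/4})\beta$. For $k=3$ it is at most $C(\beta^{10/9}+\beta^{7/6})$. Both are at most $C\varepsilon^{1/9}\beta$. Also,

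$$\int_0^\ell R\,dt\le C\ell^{1/2}\beta^{3/2}\le C\varepsilon\beta .$$

Lemmas 4.1 and 4.2 now give $\beta\le C\varepsilon^{1/9}\beta$, which is false for small $\varepsilon$.

Thus $\beta=0$. By (6) and (8), $\omega=\gamma(r)$ with $r$ increasing. □

**Theorem 4.1** *Let $\gamma$ be a model curve and let $s\ge s_0$. With $\varepsilon$ as in Lemma 4.4, a unit-speed trajectory in $G(m,s)$ whose base curve is a subarc of $\gamma|_{[-\varepsilon,\varepsilon]}$, traversed in either direction, is the only optimal trajectory between its ends.*

*Proof.* Reversal preserves optimality, so consider the positive direction. Take a trajectory with the same ends and no greater cost. By (F) and (3), its base curve, parameterized by length, satisfies (4) and (5). By Lemma 4.4 this curve is the given arc. Cost and length must then be equal, so the speed is one. □

## 5 Density of Stalled Trajectories

### 5.1 Generic splines

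Divide $[0,1]$ into an even number $N$ of equal cells. The *knots* are the points $j/N$ with $0<j<N$. In each of three cases we define a vector space $U_N$ of $\mathbb R^m$-valued controls.

- **Case A** ($m\ge2$, $s\ge7$). The controls are continuous, linear on each cell, and constant on the cells $[2j/N,(2j+1)/N]$. Call the other cells *ramps*. A control is *generic* at a knot if its value there and its slope on the adjacent ramp are linearly independent.
- **Case B** ($m\ge3$, $s\ge5$). The controls are continuous and linear on each cell. A control is generic at a knot if $u,\dot u_-,\dot u_+$ are independent there. The signs denote one-sided derivatives.
- **Case C** ($m\ge10$, $s\ge4$). The controls are $C^1$ and of degree at most five on each cell. A control is generic at a knot if the ten vectors $u,\dot u,u^{(2)}_\pm,\ldots,u^{(5)}_\pm$ are independent there.

A *generic spline* is an element of $U_N$ that is generic at every knot.

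For each knot there is a $\vartheta\in U_N$ that is generic there and vanishes at distance more than $3/N$ from it. To construct it, prescribe it on the two adjacent cells and return to zero over the next one or two cells. For any $u\in U_N$, the control $u+\nu\vartheta$ is generic at that knot for all but finitely many $\nu\in\mathbb R$, because the Gram determinant is a nonzero polynomial in $\nu$. Generic splines therefore form an open dense subset of $U_N$.

**Lemma 5.1** *A generic spline is nowhere zero. Its trajectory in $G(m,s)$, run at unit speed, satisfies (S1) for some $\delta>0$.*

*Proof.* Near a knot, Taylor's formula shows that the base curve is of type A, B or C, possibly after reversal. On a cell it is a polynomial curve of degree $p\in\{1,2,6\}$. Its first $p$ derivatives are independent at a knot, and hence at every point, since their span is constant. So $u\ne0$, and the curve is of type D about each point that is not a knot. Theorem 4.1 applies near every time, and compactness gives $\delta$. □

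In each case the scalar splines contain a nonnegative partition of unity $\{B_i\}$ whose supports have length at most $3/N$. One can use trapezoids, hat functions and $C^1$ cubic bumps, respectively. Define

$$\Pi_Ng=\sum_iB_i\,\bar g_i\in U_N,$$

where $\bar g_i$ is the mean of $g$ over the support of $B_i$ in $[0,1]$. These operators are uniformly bounded on $L^2$ and enlarge supports by at most $3/N$. Moreover, $\Pi_Ng\to g$ in $L^2$, and uniformly on any compact interval near which $g$ is continuous.

### 5.2 Keeping the end point and the cost

Call $u\in L^2$ *adjustable* on a compact interval $J\subset(0,1)$ if it is continuous and nowhere zero near $J$, and there are continuous $\varphi_0,\ldots,\varphi_n$, supported in the interior of $J$, for which the map

$$a\longmapsto\Phi\Big(u+\sum_ia_i\varphi_i\Big),\qquad a\in\mathbb R^{n+1},$$

has an invertible derivative at $a=0$.

**Lemma 5.2** *Let $u$ be adjustable on two disjoint intervals $J$ and $J'$. Then $u$ is an $L^2$ limit of generic splines $u_N$ that are adjustable on $J$ and satisfy $\Phi(u_N)=\Phi(u)$.*

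*Proof.* Let $\varphi_i$ and $\varphi_i'$ be the variations for $J$ and $J'$. Near $a=0$, the maps

$$a\longmapsto\Phi\Big(\Pi_Nu+\sum_ia_i\Pi_N\varphi_i\Big)$$

converge in $C^1$ to the map in the definition. Indeed, $E$ is polynomial, and the part of $L$ that depends on $a$ is an integral over $J$, where the controls converge uniformly and stay away from zero. The inverse function theorem gives parameters $a_N\to0$ at which the value is $\Phi(u)$. Let $\tilde u_N$ be the corresponding splines. They tend to $u$ in $L^2$, and uniformly on $J\cup J'$.

Fix $N$ so large that $\operatorname{dist}(J,J')>6/N$ and $\tilde u_N$ is adjustable on both intervals, with variations $\Pi_N\varphi_i$ and $\Pi_N\varphi'_i$. Adjustability with these variations persists on an open neighbourhood $O$ of $\tilde u_N$ in $U_N$. Put

$$\mathcal S=\{g\in O:\Phi(g)=\Phi(u)\}.$$

We claim that genericity at a given knot is dense in $\mathcal S$. One of the two intervals, say $J$, is at distance more than $3/N$ from the knot. Let $g\in\mathcal S$, and let $\vartheta$ be as in Section 5.1. The equation

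$$\Phi\Big(g+\nu\vartheta+\sum_ia_i\Pi_N\varphi_i\Big)=\Phi(u)$$

has a solution $a(\nu)\to0$ as $\nu\to0$, by the implicit function theorem with a continuous parameter. The correction vanishes near the knot. So the resulting element of $\mathcal S$ is generic there for all small $\nu\ne0$, which proves the claim.

Genericity at a knot is also an open condition, and there are finitely many knots. Hence $\mathcal S$ contains a generic spline within $1/N$ of $\tilde u_N$ in $L^2$. □

**Lemma 5.3** *For every $u\in L^2$ and $\kappa>0$ there is a control $u_\kappa$, adjustable on two disjoint intervals, with $E(u_\kappa)=E(u)$ and $L(u_\kappa)=L(u)+\kappa$. Moreover, $u_\kappa\to u$ in $L^2$ as $\kappa\to0$.*

*Proof.* By left-invariance, assume that $x_0$ is the identity. By the Chow–Rashevskii theorem, every point is reached by a control that is piecewise constant on some uniform partition. Sard's theorem, applied to these countably many finite-dimensional spaces, gives a control at which $dE$ is onto.

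This condition is open in $L^2$, so it holds at some generic spline $g$ of Case A. The trajectory of $g$ has no abnormal costate. It has no normal one either, because its unit-speed control is constant on the first cell but not everywhere, and so is not analytic. By Lemma 2.1, $d\Phi(g)$ is onto. Continuous variations with compact support in $(0,1)$ are dense in $L^2$, so $g$ is adjustable on some interval.

Multiplying a control by a positive number acts on its end point by a dilation. Replacing $g(t)$ by $-g(1-t)$ acts by inversion. Concatenation with fixed controls acts by left and right translations. Each of these operations changes $\Phi$ by a diffeomorphism, and so preserves adjustability.

Scale $g$ so that $L(g)=1/2$, and put $\theta=\kappa/(1+\kappa)$. Let $u_\kappa$ traverse the path of $\kappa g$ during $[0,\theta/2]$, retrace it during $[\theta/2,\theta]$, and traverse the path of $u$ during $[\theta,1]$, using affine changes of time. It has the required end point and length, and is adjustable within each of the first two intervals. As $\kappa\to0$ it stays bounded on $[0,\theta]$, and its remaining part tends to $u$ in $L^2$. □

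### 5.3 Where leapfrog stalls

**Theorem 5.1** *Suppose that $m\ge2$ and $s\ge7$, or $m\ge3$ and $s\ge5$, or $m\ge10$ and $s\ge4$. Let $x_0,x_f\in G(m,s)$.*

*(a) Every control in $L^2([0,1],\mathbb R^m)$ steering $x_0$ to $x_f$ is an $L^2$ limit of continuous, nowhere zero controls that steer $x_0$ to $x_f$ and whose trajectories, run at unit speed, are stalled.*

*(b) The set of costs of stalled trajectories from $x_0$ to $x_f$ is exactly $\big(\tau(x_0,x_f),\infty\big)$.*

*Proof.* Given $u$, apply Lemma 5.2 to the control $u_\kappa$ of Lemma 5.3. The resulting splines satisfy (S1) by Lemma 5.1 and (S2) by Lemma 2.1. Letting $\kappa\to0$ proves (a).

At unit speed their cost is $L(u)+\kappa$, and every number above $\tau(x_0,x_f)$ has this form. A trajectory of cost $\tau(x_0,x_f)$ is optimal, hence critical. This proves (b). □

Theorem 5.1 does not relate the quality of the approximation to the number of subdivisions. In Case A this can be done.

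**Theorem 5.2** *Let $m\ge2$ and $s\ge7$. Let $u\in C^1([0,1],\mathbb R^m)$, with $u$ and $\dot u$ independent at every time, and suppose that its trajectory in $G(m,s)$, run at unit speed, is not critical. Then for every large $q$ there is a continuous control $\hat u_q$ such that*

$$\Phi(\hat u_q)=\Phi(u),\qquad\|\hat u_q-u\|_\infty=O(1/q),$$

*and whose trajectory, run at unit speed, is $(2L(u)/q)$-stalled. If the trajectory of $u$ is injective, so is that of $\hat u_q$.*

*Proof.* For $g\in C^1$, let $I_Ng$ be the spline of Case A that agrees with $g$ at the points $2j/N$. Then $\|I_Ng-g\|_\infty=O(1/N)$, and its slopes on the ramps are $2\dot g+o(1)$, uniformly.

By Lemma 2.1, there are smooth $\varphi_0,\ldots,\varphi_n$ whose images under $d\Phi(u)$ form a basis. The map $\Phi$ is $C^1$ near $u$ in the uniform norm. The inverse function theorem therefore gives coefficients $a_i=O(1/N)$ such that

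$$u_N=I_Nu+\sum_ia_iI_N\varphi_i$$

satisfies $\Phi(u_N)=\Phi(u)$. For large $N$ the derivative $d\Phi(u_N)$ is onto, so (S2) holds.

At the knots, the values and ramp slopes of $u_N$ stay in a fixed compact set of independent pairs. So one bound $\Lambda$, and one $\varepsilon$ in Theorem 4.1, serve for all knots and all large $N$. Once $1/N\le\varepsilon$, the arc over any two consecutive cells is uniquely optimal.

The arc over each cell has length at least $c_1/N$, where $c_1=\min|u|/2$. Hence (S1) holds with $\delta=c_1/N$. Take $\hat u_q=u_N$, where $N$ is the largest even integer not exceeding $c_1q/(2L(u))$. The trajectories converge in $C^1$, and embeddings of an interval form a $C^1$-open set. This gives the last assertion. □

## 6 An Explicit Example

### 6.1 A polynomial system with four states

For $h>0$ let $P_\pm=(x_2-x_1^2)(x_2\mp2hx_1+h^2)$, and consider

$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=P_-^2\,u_1,\qquad\dot x_4=P_+^2\,u_1 . \tag{12}$$

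Let $x^*$ be a unit-speed trajectory that runs from left to right over the graph

$$x_2=x_1^2-(|x_1|-h)_+^2,\qquad|x_1|\le5h/4 .$$

This graph is a parabolic arc continued by two short tangent segments. The polynomial $P_-$ vanishes on the arc and the left segment, and $P_+$ vanishes on the arc and the right segment.

**Theorem 6.1** *System (12) satisfies the hypotheses of Section 2. For small $h$, the trajectory $x^*$ is $(2t_f/3)$-stalled. For every $q\ge3$, its equally spaced junctions are therefore a fixed point of leapfrog whose trajectory is not critical.*

*Proof.* Put $b_\pm=\partial(P_\pm^2)/\partial x_2$, so that $[X_2,X_1]=(0,0,b_-,b_+)$. In the interior of the left segment, $b_-=0$ and

$$b_+=-8hx_1(x_1+h)^2\big((x_1+h)^2+4hx_1\big)\ne0 .$$

On the right segment the roles are exchanged. In particular $b_-$ and $b_+$ are linearly independent polynomials. Iterated brackets produce all partial derivatives of $(b_-,b_+)$, and by independence these span $\mathbb R^2$ at every point. This proves the first assertion.

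The control of $x^*$ is not analytic, so there is no normal costate. For an abnormal costate, $\psi_3$ and $\psi_4$ are constant, and differentiating (2) gives $\psi_3b_-+\psi_4b_+=0$ along $x^*$. The left segment forces $\psi_4=0$, and the right segment forces $\psi_3=0$. Then (2) gives $\psi=0$. Hence (S2) holds.

Now use the affine coordinates $\xi_1=x_1+h$ and $v=x_2+2hx_1+h^2$. The part of the graph with $x_1\le h$ is the curve of type A for $-h/4\le r\le2h$, and $P_-=v(v-\xi_1^2)$. The end condition on $x_3$ is exactly (4). The bound $\Lambda$ is uniform for $h\le1$, so Lemma 4.4 shows that all subarcs of this part are uniquely optimal when $h$ is small. By symmetry, using $x_4$, the same holds for the part with $x_1\ge-h$.

The parabolic arc has length at least $2h$. For $h\le1/4$,

$$\tfrac23t_f\le\tfrac53h\sqrt{1+4h^2}<2h .$$

So every subarc of length at most $2t_f/3$ lies in one of the two parts. This proves (S1), and Lemma 2.2 gives the last assertion. □

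### 6.2 Further comments

Theorem 6.1 shows that the bound $n-m\le1$ in Theorem 3.1 cannot be raised. Case C of Theorem 5.1 shows the same for step three. We do not know the least rank at which density occurs in step four, or the least step in rank two.

Condition (S1) does not refer to the order of the updates or to the use of midpoints. No change in these rules moves a stalled trajectory while the windows remain short. The elimination of multiple points in [7] does not help on the injective trajectories of Theorems 5.2 and 6.1. Theorem 5.1 makes no assertion about injectivity.

In [7] the number of subdivisions is gradually reduced in order to gain speed. The results here give a second reason for doing so. When abnormal subproblems are possible, a sweep that changes nothing does not certify the PMP, even if every subproblem has been solved exactly and has a unique solution.
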